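# Ranking and Max-Cut under Approximation Stability

Claude

*Autonomous unpublished manuscript*

An instance of an optimization problem is $(c,\epsilon)$-*approximation-stable* if every $c$-approximate solution lies within distance $\epsilon$ of an unknown target. Balcan, Blum and Gupta showed that for metric $k$-median and $k$-means, any constant $c>1$ allows the target to be approximately recovered. They asked whether their approach reaches max-cut and other problems whose objective stands in for accuracy. We give answers for ranking and max-cut on arbitrary weighted graphs. Under the Unique Games Conjecture (UGC), neither problem has a constant-factor approximation in its minimization form.

For ranking by minimum feedback arc set, we find a sharp threshold at $c=2$. For every constant $c>2$, a polynomial-time algorithm recovers the target to Kendall distance $O(\epsilon\log^3 n\log\log n)$. For every $c<2$, assuming UGC and $\mathrm{P}\neq\mathrm{NP}$, no polynomial-time algorithm reaches distance $1/5$, even when $\epsilon=n^{-0.99}$.

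For max-cut, suppose the best cut misses an $\eta$ fraction of the weight and all $(1-\alpha)$-approximate cuts are $\epsilon$-close to the target. The Goemans–Williamson guarantee applies only when $\alpha=\Omega(\sqrt\eta)$. We obtain expected error below $\epsilon$ as soon as $\alpha\ge4\eta$, provided $\epsilon^2\log(1/\epsilon)$ is at most a small constant times $\alpha$. The linear dependence on $\eta$ is optimal unless $\mathrm{P}=\mathrm{NP}$. The algorithm extends to unique games over any finite group, with guarantees independent of the group.

Additional Key Words and Phrases: Approximation Stability, Feedback Arc Set, Max-Cut, Unique Games.

## 1. INTRODUCTION

**Overview.** A standard way to order items from inconsistent comparisons is to minimize the weight of the comparisons that the order contradicts. A standard way to split items into two classes, given evidence that certain pairs differ, is to compute a maximum cut. In both cases the user wants the true order or the true classes. A $c$-approximation algorithm is guaranteed to serve that purpose only if all $c$-approximate solutions are close to the truth.

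Balcan, Blum and Gupta [2013] proposed making this assumption explicit and using it directly. For $k$-median and $k$-means they obtained error $O(\epsilon)$ for every constant $c>1$, including values at which approximation is NP-hard. Their proofs depend on the metric: most points are much nearer to one center than to any other, so the clusters appear in a threshold graph. A sparse graph of comparisons has no such structure. Among their open questions, they asked about max-cut beyond the Goemans–Williamson ratio, and about proxy objectives outside clustering.

**Problem setup and results.** Our first result locates the stability factor at which a hidden ranking becomes recoverable. The best known approximation for minimum feedback arc set is $O(\log n\log\log n)$, and under UGC no constant is possible. We show that stability at any factor $c>2$ suffices to find a ranking at distance $\epsilon\cdot\mathrm{polylog}(n)$ from the target. Below $2$, recovery is hard under UGC even for polynomially small $\epsilon$. Thus the theorem "every $c>1$ suffices" fails for ranking, and a finite threshold takes its place.

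Our second result addresses the max-cut question. We measure a cut by the weight it leaves uncut, and show that stability at any factor $c>3$ gives expected error less than $\epsilon$. This is the accuracy that a $c$-approximation algorithm would guarantee. In the usual maximization form, the required stability margin drops from $\sqrt\eta$ to $\eta$, and we prove that it cannot drop further.

Both results need $\epsilon$ to be small. The ranking bound is informative only when $\epsilon$ is below an inverse polylogarithm of $n$. The max-cut theorem allows constant $\epsilon$, subject to a side condition stated in Section 2.5. We do not know whether these restrictions are necessary.

### 1.1 Related Work

**Work on stability.** Balcan and Braverman [2009] showed that for correlation clustering on complete graphs, stability at a small factor implies stability at a large one with a larger error. Lemma 3.3 is in this spirit, although that implication is false for ranking. Makarychev, Makarychev and Vijayaraghavan [2014] treat max-cut under Bilu–Linial perturbation stability and a weak variant of it. They need a stability factor of order $\sqrt{\log n}\log\log n$. We know of no earlier recovery guarantee for either of our problems on general graphs from approximation stability at a constant factor.

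**Work on recovering a ranking.** Feedback arc set has an approximation scheme on tournaments [Kenyon-Mathieu and Schudy 2007]. Random and semi-random errors are treated by Braverman and Mossel [2008] and Makarychev et al. [2013]. We make no density or distributional assumption.

**Work on approximation algorithms.** The $O(\log n\log\log n)$ ratio for feedback arc set is due to Seymour [1995] and Even et al. [1998]. Hardness under UGC is due to Guruswami et al. [2008]; we use a structured form proved by Svensson [2013]. For max-cut, the uncut weight can be approximated within $O(\sqrt{\log n})$ [Agarwal et al. 2005] and within $O(1/\sqrt\eta)$ [Goemans and Williamson 1995]. Under UGC the latter is optimal, and equations over large cyclic groups admit no nontrivial guarantee even when almost satisfiable [Khot et al. 2007]. A proof of UGC has been announced [OpenAI 2026]. We keep it as a hypothesis, used only in Theorem A.1.

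**Techniques we borrow.** Cutting balls in a fractional solution is classical [Garg et al. 1996]. The pruning step in Lemma 3.5 is a layered form of a standard way to extract an expander; see Krivelevich [2019]. Lemma 4.4 follows work on unique games in expanding graphs, where expansion forces the vectors of a relaxation to be correlated [Arora et al. 2008; Raghavendra and Steurer 2010]. Its proof uses the separators of Chlamtáč et al. [2006] much as Bansal et al. [2014] do, and the Gaussian thresholding of Charikar et al. [2006]. Theorem A.1 ends with the self-reduction argument of Selman [1979].

## 2. DEFINITIONS, PRELIMINARIES & FORMAL STATEMENT OF MAIN RESULTS

An instance is a loopless graph on a set $V$ of $n$ vertices, with positive rational edge weights $w_e$ of total $W$. We write $\nu$ for the optimal cost and set $\eta=\nu/W$. Logarithms are to base 2.

### 2.1 The Objective Functions

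In *minimum feedback arc set*, the graph is directed and a solution is a ranking (a linear order) of $V$. An arc $(u,v)$ is *backward* if $v$ is ranked before $u$. The cost is the weight of the backward arcs.

In *unique games over a finite group* $\Gamma$, where $|\Gamma|\geq 2$ and $\Gamma$ is given by its multiplication table, each edge $e=(u,v)$ carries an equation $x_u=g_ex_v$. A solution is a labeling $x\in\Gamma^V$, and its cost is the weight of the violated equations. Max-cut is the case $\Gamma=\{\pm1\}$ with every $g_e=-1$. There the cost is the uncut weight.

### 2.2 Distance between Solutions

The distance between two rankings is the fraction of the $\binom n2$ pairs that they order differently (the Kendall distance).

Multiplying all labels on the right by one group element preserves the cost. For labelings we therefore use
$$dist(x,y)=\min_{h\in\Gamma}\frac1n\,\bigl|\{u:x_u\ne y_uh\}\bigr| .$$
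For cuts this is the misclassification distance of Balcan et al. [2013]. Both distances satisfy the triangle inequality. Two solutions are *$\epsilon$-close* if their distance is less than $\epsilon$.

### 2.3 $(c,\epsilon)$-approximation-stability

DEFINITION 1 [Balcan et al. 2013]. *An instance is $(c,\epsilon)$-approximation-stable with respect to a target solution if every solution of cost at most $c\nu$ is $\epsilon$-close to the target.*

We shorten this to *$(c,\epsilon)$-stable*. The triangle inequality gives the following.

FACT 2.1. *In a $(c,\epsilon)$-stable instance, every solution of cost at most $c\nu$ is $2\epsilon$-close to every optimal solution.*

For an example, take any instance that the target satisfies perfectly, and in which every solution not $\epsilon$-close to the target costs more than $c\mu$. It remains $(c,\epsilon)$-stable after an adversary adds arbitrary edges of total weight $\mu$.

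If $\nu=0$, topological sorting or label propagation finds an optimal solution, which is $\epsilon$-close to the target. From now on we assume $\nu>0$.

### 2.4 Intuition and Challenges

First, approximation guarantees alone do not help, however small $\epsilon$ is. Take two long directed paths of very heavy arcs. Join the end of the first to the start of the second with weight $c+1$, and the end of the second to the start of the first with weight $1$. There is only one $c$-approximate ranking, but a $(c+1)$-approximation can be at distance about $1/2$ from it.

Second, single vertices carry little information. In a sparse graph, the weight at any one vertex may be negligible compared with $\nu$. Stability then constrains only moves of large sets.

Our approach is to compute *pieces* of solutions. Suppose the arcs entering a set $S$ weigh at most $(c-1)\nu$. Moving $S$ to the front of an optimal ranking gives a $c$-approximation. We cannot compute that ranking, but its existence shows that $S$ is nearly a prefix of the target. Rounding a relaxation to a full solution loses a large factor, whereas cutting out one ball loses almost nothing. The main task is to prove that stability makes these balls large enough, and varied enough, to determine the target.

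### 2.5 Main results and organization of this paper

Section 3 treats ranking, Section 4 treats max-cut, and Appendix A contains the lower bounds.

THEOREM 3.8 (Ranking: Above the Threshold). *Let $0<\delta\le1$ and $1/n^2\le\epsilon\le 1$. There is a deterministic polynomial-time algorithm that, given $\delta$ and a $(2+\delta,\epsilon)$-stable instance of minimum feedback arc set, outputs a ranking at distance $O(\delta^{-2}\epsilon\log^3n\log\log n)$ from the target.*

THEOREM A.1 (Ranking: Below the Threshold). *Fix $1\le c<2$ and $0<\beta<1$. Assuming UGC and $\mathrm P\ne\mathrm{NP}$, no polynomial-time algorithm finds a ranking within distance $1/5$ of the target on all $(c,n^{-\beta})$-stable instances.*

THEOREM 4.5 (Max-Cut and Unique Games). *For every $0<\delta\le1$ there are $\gamma>0$ and a randomized polynomial-time algorithm with the following guarantee, for every finite group. If the instance is $(c,\epsilon)$-stable with $c\ge3+\delta$, $\epsilon\le\gamma$ and*
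$$\epsilon\sqrt{\log(1/\epsilon)\cdot\min\{\log n,\,1/\eta\}}\le\gamma c,\tag{1}$$
*then the expected distance of the output from the target is less than $\epsilon$. A deterministic variant has distance less than $2\epsilon$.*

COROLLARY 4.6 (Maximization Form). *There is an absolute constant $\gamma>0$ such that the following holds. Suppose every cut of weight at least $1-\alpha$ times the maximum is $\epsilon$-close to the target, where $4\eta\le\alpha\le1$, $\epsilon\le1/2$ and $\epsilon\sqrt{\log(1/\epsilon)}\le\gamma\sqrt\alpha$. Then a cut with expected error less than $\epsilon$ can be found in polynomial time.*

THEOREM A.2 (Max-Cut: Lower Bound). *There is a constant $c_0>1$ such that, for every fixed rational $0<\epsilon\le1/20$, it is NP-hard to find a cut within distance $1/5$ of the target on $(c_0,\epsilon)$-stable instances of max-cut with $\eta=\Theta(\epsilon)$.*

In maximization form, the instances of Theorem A.2 have $\alpha=\Theta(\eta)=\Theta(\epsilon)$. So Corollary 4.6 fails if the constant $4$ is replaced by a sufficiently small one. Neither of our algorithms needs to know $\epsilon$.

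## 3. THE FEEDBACK ARC SET PROBLEM

Throughout this section the instance is $(2+\delta,\epsilon)$-stable, with $\delta$ and $\epsilon$ as in Theorem 3.8. (All values $\epsilon\le1/n^2$ define the same condition.)

### 3.1 Implications of $(c,\epsilon)$-approximation-stability

For the analysis, name the vertices $1,\dots,n$ according to a fixed optimal ranking. An *interval* is a set of consecutive vertices. An arc $(u,v)$ is *forward* if $u<v$. An *inversion* of a ranking is a pair $u<v$ in which $v$ is ranked first. Put
$$a=\lceil n\sqrt\epsilon\,\rceil,\qquad \Delta=a^2\le4\epsilon n^2,\qquad L=\lceil\log n\rceil .$$
By Fact 2.1, a ranking of cost at most $(2+\delta)\nu$ has fewer than $\Delta$ inversions.

LEMMA 3.1. *Let $\tau$ be a ranking of an interval $I$. If the forward arcs inside $I$ that are backward in $\tau$ weigh at most $(1+\delta)\nu$, then $\tau$ has fewer than $\Delta$ inversions.*

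PROOF. In the optimal ranking, rearrange $I$ according to $\tau$. Only pairs inside $I$ change order, so the cost is at most $(2+\delta)\nu$. The inversions of the result are those of $\tau$. □

For $S\subseteq V$, let $\mathrm{in}(S)$ be the weight of the arcs from $V\setminus S$ to $S$. For a ranking $\sigma$, let $\mathrm{inv}_\sigma(S)$ count the pairs $u\in S$, $v\notin S$ in which $\sigma$ ranks $v$ before $u$. We write $\mathrm{inv}(S)$ when $\sigma$ is the optimal ranking.

LEMMA 3.2. *If $\mathrm{in}(S)\le(1+\delta)\nu$, then:*

*(a) $\mathrm{inv}(S)<\Delta$.*

*(b) For every $r>0$, fewer than $\Delta/r$ members $u$ of $S$ satisfy $u\ge|S|+r$, and fewer than $\Delta/r$ non-members $v$ satisfy $v\le|S|-r$.*

PROOF. For (a), apply Lemma 3.1 to the ranking that lists $S$ and then $V\setminus S$, each in increasing order. For (b), a member $u\ge|S|+r$ has at least $r$ non-members before it. A non-member $v\le|S|-r$ has at least $r$ members after it. Each bound now follows from (a). □

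Next we show that an approximate solution is locally accurate, except across a few boundaries.

LEMMA 3.3. *Let $\sigma$ have cost at most $A\nu$. Then $V$ can be partitioned into at most $A+1$ intervals, each containing fewer than $\Delta$ inversions of $\sigma$.*

PROOF. Scan from left to right. Extend the current interval as long as the $\sigma$-backward arcs inside it weigh at most $\nu$. Every interval but the last, together with the vertex after it, contains $\sigma$-backward weight greater than $\nu$. Two of these enlarged intervals share at most one vertex, and hence no arc. So there are at most $A$ of them. Lemma 3.1 applies to each interval of the partition. □

### 3.2 Cheap Cuts at Every Position

We use the standard linear program, which is solvable in polynomial time:
$$\text{minimize }\sum_ew_e\ell_e\quad\text{subject to}\quad \ell\ge0,\quad \sum_{e\in C}\ell_e\ge1\ \text{ for every directed cycle }C.$$
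Let $\ell$ be an optimal solution and $\lambda\le\nu$ its value. Let $d(u,v)\in[0,\infty]$ be the shortest-path distance under $\ell$. Then
$$d(u,v)+d(v,u)\ge1\qquad\text{for }u\ne v.\tag{2}$$
For $0\le\theta<1$ put $S(v,\theta)=\{u:d(v,u)>\theta\}$. An arc $e$ enters $S(v,\theta)$ for a set of radii $\theta$ of measure at most $\ell_e$. Hence
$$\int_0^1\mathrm{in}(S(v,\theta))\,d\theta\le\lambda.\tag{3}$$

DEFINITION 2. *The family $\mathcal S$ of* cheap cuts *consists of the empty set and all sets $S(v,\theta)$ with $\mathrm{in}(S(v,\theta))\le(1+\delta)\lambda$.*

This family has $O(n^2)$ members and can be listed efficiently. Lemma 3.2 applies to each member. We now show that their sizes leave no large gap. For an interval $I$, let $\lambda(I)$ be the sum of $w_e\ell_e$ over the arcs inside $I$.

LEMMA 3.4. *Let $P$ and $Q$ be subsets of an interval $I$, each of size at least $a$, with all of $P$ before all of $Q$. Then $d(u,v)\le\lambda(I)/\nu$ for some $u\in P$ and $v\in Q$.*

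PROOF. Write $d(P,x)=\min_{u\in P}d(u,x)$ and $r=\min_{v\in Q}d(P,v)$. For $0\le\theta<r$, the set $T=\{x\in I:d(P,x)\le\theta\}$ contains $P$ and avoids $Q$. Rank $I\setminus T$ and then $T$, each in increasing order. This ranking has at least $a^2=\Delta$ inversions. By Lemma 3.1, the forward arcs from $T$ to $I\setminus T$ weigh more than $\nu$. Integrating over $\theta$ gives $r\nu\le\lambda(I)$. □

LEMMA 3.5 (Ball Growing Lemma). *Let $J$ be an interval of $6a(2L+1)$ vertices, and put $r=2\lambda(J)/\nu$. There is a vertex $v\in J$ such that at least $a$ other vertices $u\in J$ have $d(v,u)\le r$, and at least $a$ other vertices $u\in J$ have $d(u,v)\le r$.*

PROOF. Split $J$ into consecutive layers $X_{-L},\dots,X_L$ of size $6a$. For $0\le i<L$ put $r_i=\lambda(X_i\cup X_{i+1})/\nu$, so that $\sum_ir_i\le r$. For $Y\subseteq X_i$, let $N(Y)$ be the set of vertices of $X_{i+1}$ at distance at most $r_i$ from some vertex of $Y$. By Lemma 3.4, if $|Y|\ge a$ then $N(Y)$ omits fewer than $a$ vertices of $X_{i+1}$.

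We construct sets $G_i\subseteq X_i$ for $i=L,\dots,0$, each omitting fewer than $a$ vertices of its layer, such that for $i<L$,
$$|N(Y)\cap G_{i+1}|\ge2|Y|\qquad\text{for all }Y\subseteq G_i\text{ with }|Y|\le a.\tag{4}$$
Set $G_L=X_L$. Given $G_{i+1}$, let $Z\subseteq X_i$ be a largest set with $|Z|\le2a$ and $|N(Z)\cap G_{i+1}|\le2|Z|$. The empty set meets both conditions, so $Z$ exists. If $|Z|\ge a$, then $|N(Z)\cap G_{i+1}|>6a-2a\ge2|Z|$, a contradiction. Thus $|Z|<a$, and we set $G_i=X_i\setminus Z$. A set $Y$ violating (4) could be added to $Z$, contradicting the choice of $Z$.

Let $v\in G_0$. By (4) and induction, at least $\min\{2^i,a\}$ vertices of $G_i$ lie within distance $r_0+\dots+r_{i-1}$ of $v$. Since $2^L\ge a$, at least $a$ vertices $u\in X_L$ have $d(v,u)\le r$.

Now run the same argument on $X_0,X_{-1},\dots,X_{-L}$ with distances reversed. For all but fewer than $a$ vertices $v\in X_0$, at least $a$ vertices $u\in X_{-L}$ have $d(u,v)\le r$. Since $|X_0|=6a$, some vertex has both properties. □

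LEMMA 3.6. *There is an integer $H=O(aL/\delta)$, $H\geq 2$, such that any $H$ consecutive integers in $\{1,\dots,n\}$ include the size of a cheap cut.*

PROOF. Put $\rho=\delta/4$ and $H=2a+\lceil2/\rho\rceil\cdot6a(2L+1)$. View the given integers as an interval of vertices. Discard $a$ from each end, and split the rest into $\lceil2/\rho\rceil$ intervals of $6a(2L+1)$ vertices. One of them, $J=\{p,\dots,q\}$, has $\lambda(J)\le\rho\nu/2$. Take $v$ from Lemma 3.5, where now $r\le\rho$.

By (3), some $\theta\in[\rho,1-\rho)$ gives a set $S=S(v,\theta)$ with
$$\mathrm{in}(S)\le\frac{\lambda}{1-2\rho}\le(1+\delta)\lambda .$$
So $S$ is cheap. It omits the $a$ vertices of $J$ with $d(v,u)\le\rho$. By (2), it contains the $a$ vertices $u\neq v$ of $J$ with $d(u,v)\le\rho$. Lemma 3.2(b) with $r=a$ therefore rules out both $|S|\le p-a$ and $|S|\ge q+a$. □

### 3.3 The Algorithm for Ranking

An approximate ranking may be badly wrong across a few unknown boundaries. Cheap cuts can repair such errors, but each repair may introduce up to $\Delta$ new inversions. We therefore use only polylogarithmically many cuts, chosen greedily.

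Let $A=O(\log n\log\log n)$, $A\geq 1$, be the ratio of the polynomial-time algorithm of Even et al. [1998] for weighted feedback arc set.

---
**Algorithm 1** Ranking

**Input:** A weighted digraph and $\delta$.

**Step 1:** Solve the linear program and list the cheap cuts $\mathcal S$.

**Step 2:** Compute an $A$-approximate ranking $\sigma_0$. Set $T=\lceil32AL\ln n\rceil$.

**Step 3:** For $t=0,\dots,T-1$, choose $S\in\mathcal S$ maximizing $\mathrm{inv}_{\sigma_t}(S)$. Obtain $\sigma_{t+1}$ from $\sigma_t$ by moving $S$ to the front, keeping the order within $S$ and within $V\setminus S$.

**Step 4:** Output $\sigma_T$.

---

Write $M(\sigma)=\max_{S\in\mathcal S}\mathrm{inv}_\sigma(S)$. The next lemma says that many errors across a boundary are always detected by some cheap cut.

LEMMA 3.7. *For every ranking $\sigma$ and integer $b$, the number of inversions $u<v$ of $\sigma$ with $u\le b<v$ is at most $16H^2+16L\,(M(\sigma)+16\Delta)$.*

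PROOF. At most $16H^2$ such pairs have $v-u<4H$. Every other pair satisfies $4R\le v-u<8R$ for one of at most $L$ values $R=2^jH$, $j\ge0$. Fix $R$.

Partition the integers into blocks of $R$ consecutive numbers. At most $16$ blocks lie inside $[b-8R,b+8R]\cap[1,n]$. For each of them, use Lemma 3.6 to choose a cheap cut whose size lies in the block.

For a pair at scale $R$, the range $[u+R,v-R]$ contains one of these blocks. So some chosen cut $S$ has $u\le|S|-R$ and $v\ge|S|+R$. Charge the pair to $S$. There are two cases.

- If $u\in S$ and $v\notin S$, the pair is counted by $\mathrm{inv}_\sigma(S)\le M(\sigma)$.
- Otherwise $u$ or $v$ is one of the fewer than $2\Delta/R$ exceptional vertices of Lemma 3.2(b). Each such vertex accounts for at most $8R$ pairs.

Thus each chosen cut is charged at most $M(\sigma)+16\Delta$ times. □

THEOREM 3.8. *Algorithm 1 outputs a ranking at distance $O(\delta^{-2}\epsilon\log^3n\log\log n)$ from the target.*

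PROOF. Let $K_t$ be the number of inversions of $\sigma_t$, and let $M_t=M(\sigma_t)$. Iteration $t$ reverses exactly $M_t$ pairs, putting a member of $S$ before a non-member in each. By Lemma 3.2(a), fewer than $\Delta$ of these pairs become inversions. The rest cease to be inversions. Hence
$$K_{t+1}\le K_t-M_t+2\Delta.\tag{5}$$

Fix the partition of Lemma 3.3 for $\sigma_0$. Since an iteration creates fewer than $\Delta$ inversions, $\sigma_t$ has at most $(A+1+T)\Delta$ inversions inside the parts, for every $t\le T$. Every other inversion crosses one of at most $A$ boundaries. By Lemma 3.7,
$$K_t\le B+qM_t,\qquad\text{where } q=16AL,\quad B=(A+1+T)\Delta+16AH^2+16q\Delta .$$
Put $B'=B+2q\Delta$. Substituting $M_t\ge(K_t-B)/q$ in (5) gives
$$K_{t+1}-B'\le(1-1/q)(K_t-B').$$
Since $K_0\le n^2$ and $T\ge2q\ln n$, we obtain
$$K_T\le B'+1=O(A\Delta L^2/\delta^2).$$
Finally, $\Delta\le4\epsilon n^2$, and the optimal ranking is $\epsilon$-close to the target. □

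## 4. THE MAX-CUT PROBLEM

We work over an arbitrary finite group $\Gamma$. Throughout, the instance is $(c,\epsilon)$-stable with $c\ge3+\delta$. Fix an optimal labeling $x^*$, and let $E^*$ be the set of edges it satisfies. For $S\subseteq V$, let $w^*(S)$ be the weight of the edges of $E^*$ with exactly one end in $S$.

### 4.1 Implications of $(c,\epsilon)$-approximation-stability

A *partial labeling* is a map $z:D\to\Gamma$ with $D\subseteq V$. Its *price* $\kappa(z)$ is the weight of the edges with exactly one end in $D$, plus the weight of the edges inside $D$ that it violates.

LEMMA 4.1.

*(a) If $2\epsilon n\le|S|\le n-2\epsilon n$, then $w^*(S)>(c-1)\nu$.*

*(b) Let $z$ be a partial labeling with $|D|\ge2\epsilon n$ and $\kappa(z)\le(c-1)\nu$. Completing $z$ with uniformly random labels gives expected distance less than $\epsilon$ from the target. Every completion has distance less than $2\epsilon$.*

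PROOF. For (a), multiply the labels of $x^*$ on $S$ on the right by a non-identity element. The cost rises by at most $w^*(S)$. The new labeling is at distance $\min\{|S|,n-|S|\}/n\ge2\epsilon$ from $x^*$. Now apply Fact 2.1.

For (b), let $y$ be the target. For $h\in\Gamma$, let $x^h$ equal $z$ on $D$ and $x^*h$ elsewhere. Its cost is at most $\kappa(z)+\nu\le c\nu$. So there is $s_h\in\Gamma$ such that $x^h$ and $ys_h$ differ on fewer than $\epsilon n$ vertices. In particular, $z$ agrees with $ys_h$ on more than half of $D$. At most one shift of $y$ can do so. Hence all the $s_h$ equal a single element $s$.

Averaging over $h$ gives
$$\bigl|\{u\in D:z_u\ne y_us\}\bigr|+\Bigl(1-\frac1{|\Gamma|}\Bigr)|V\setminus D|<\epsilon n.$$
The left side is the expected number of disagreements between the random completion and $ys$. Any completion has at most twice that many. □

It therefore suffices to label just $2\epsilon n$ vertices at a low price.

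### 4.2 Finding a Large Ball

Our semidefinite program has a unit vector $\psi(p)$ for each $p\in V\times\Gamma$ and a number $\ell_e$ for each edge. Write $d(p,q)=1-\langle\psi(p),\psi(q)\rangle$. We minimize $\sum_ew_e\ell_e$ subject to the following constraints:

- $d\le1$, and $d$ satisfies the triangle inequality;
- $d((u,h),(u,h'))=1$ whenever $h\ne h'$;
- $d((u,g_eh),(v,h))\le\ell_e$ for every edge $e=(u,v)$ and every $h\in\Gamma$.

This is a relaxation: given a labeling $x$, let $\psi(u,h)$ be the standard basis vector indexed by $x_u^{-1}h$. In polynomial time we can compute a feasible solution of value $\lambda\le(1+\delta/5)\nu$.

For a center $o\in V\times\Gamma$ and a radius $0\le\theta<1/2$, the *ball labeling* $z_{o,\theta}$ gives $u$ the label $h$ if $d(o,(u,h))\le\theta$. Two labels of one vertex are at distance $1$, so each vertex receives at most one.

LEMMA 4.2. *For every center $o$, $\ \int_0^{1/2}\kappa(z_{o,\theta})\,d\theta\le\lambda$.*

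PROOF. Fix an edge $e$. Among the labels of its two ends, let $p$ be closest to $o$, at distance $r$. Let $p'$ be the label of the other end that satisfies $e$ together with $p$. Then $d(o,p')\le r+\ell_e$. If $\theta<r$, neither end is labeled. If $r+\ell_e\le\theta<1/2$, the ends receive $p$ and $p'$. So $e$ contributes to the price for a set of radii of measure at most $\ell_e$. □

It remains to show that some ball of small radius is large. The following objects are used only in the analysis:
$$\rho=\frac{\delta}{10},\qquad \varphi_u=\psi(u,x^*_u),\qquad d^*(u,v)=1-\langle\varphi_u,\varphi_v\rangle .$$
For $e=(u,v)\in E^*$ we have $d^*(u,v)\le\ell_e$. Let $\Lambda$ be the square root appearing in (1).

LEMMA 4.3. *If $\epsilon\le1/2$, there are a random set $R\subseteq V$, a number $p>0$, and a constant $C$ depending only on $\delta$, such that:*

*(i) $\Pr[u\in R]=p$ for every $u$;*

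*(ii) $\Pr[u,v\in R]\le\epsilon p$ whenever $d^*(u,v)>\rho$;*

*(iii) $\mathbb E\,w^*(R)\le Cp\Lambda\nu$.*

PROOF. We give one construction for each term of the minimum in $\Lambda$.

The first uses orthogonal separators [Chlamtáč et al. 2006], as stated by Bansal et al. [2014, Definition 2.2 and Theorem 2.2]. Take $n$ unit vectors with nonnegative inner products whose squared distances satisfy the triangle inequality, and take $m\ge2$ and $0<\beta<1$. That theorem provides a random set with three properties:

- It contains each vector with the same probability $p>0$.
- It contains two vectors at squared distance at least $\beta$ with probability at most $p/m$.
- It separates two vectors with probability at most $p\cdot O_\beta(\sqrt{\log n\log m})$ times their squared distance.

Apply it to the vectors $\varphi_u$, whose squared distances are $2d^*$, with $m=1/\epsilon$ and $\beta=\rho$. This gives (i), (ii) and $\mathbb E\,w^*(R)=O_\delta\bigl(p\nu\sqrt{\log n\log(1/\epsilon)}\bigr)$.

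For the second, let $\xi$ be a standard Gaussian vector. Put $\tau=\sqrt{4\ln(1/\epsilon)/\rho}\ge1$ and $R=\{u:\langle\xi,\varphi_u\rangle\ge\tau\}$. Then (i) holds with $p=\Psi(\tau)$, where $\Psi$ is the Gaussian upper tail. We use two standard facts: $\Psi(x)e^{x^2/2}$ is decreasing, and $e^{-\tau^2/2}=O(\tau p)$.

If $d^*(u,v)>\rho$, then $\|\varphi_u+\varphi_v\|^2\le4-2\rho$. Therefore
$$\Pr[u,v\in R]\le\Psi\Bigl(\frac{\tau}{\sqrt{1-\rho/2}}\Bigr)\le p\,e^{-\rho\tau^2/4}=\epsilon p .$$

For (iii), let $\vartheta=O(\sqrt{d^*(u,v)})$ be the angle between $\varphi_u$ and $\varphi_v$. Project $\xi$ onto a plane containing them. The projection has length at least $\tau$ with probability $e^{-\tau^2/2}$. Given such a length, the selected unit vectors of the plane form an arc, each of whose endpoints is uniformly distributed. So $R$ separates $u$ from $v$ with probability at most $(\vartheta/\pi)e^{-\tau^2/2}$. By Cauchy–Schwarz,
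$$\mathbb E\,w^*(R)\le O(\tau p)\sum_{e\in E^*}w_e\sqrt{\ell_e}\le O(\tau p)\sqrt{W\lambda}=O_\delta\Bigl(p\nu\sqrt{\log(1/\epsilon)/\eta}\Bigr).\quad\square$$

LEMMA 4.4. *Let $\gamma=\min\{1/60,\,1/(120C)\}$. If $\epsilon\le\gamma$ and (1) holds, then some ball labeling of radius $\rho$ labels at least $2\epsilon n$ vertices.*

PROOF. Suppose not. Taking the center $(u,x^*_u)$ shows that, for each $u$, fewer than $2\epsilon n$ vertices $v$ have $d^*(u,v)\le\rho$.

Take $R$ from Lemma 4.3. Replacing it by the empty set with a suitable independent probability lowers $p$ and preserves (i)–(iii). So we may assume that $t=40\epsilon/p$ is an integer. Let $S$ be the union of $t$ independent copies of $R$. Since $tp\le1$,
$$\mathbb E|S|=n\bigl(1-(1-p)^t\bigr)\in[20\epsilon n,\,40\epsilon n].$$

Write $p_{uv}=\Pr[u,v\in R]$. The covariance of the events $u\in S$ and $v\in S$ is
$$(1-2p+p_{uv})^t-(1-p)^{2t}\le t\,p_{uv}.$$
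Summing over near and far pairs separately,
$$\mathrm{Var}|S|\le tn\,(2\epsilon n\cdot p+n\cdot\epsilon p)=120\,\epsilon^2n^2 .$$
By Chebyshev's inequality, $2\epsilon n\le|S|\le58\epsilon n\le n-2\epsilon n$ with probability at least $1-120/18^2>1/2$.

An edge cut by $S$ is cut by one of the copies, so $\mathbb E\,w^*(S)\le40C\epsilon\Lambda\nu$. By Markov's inequality and (1), with probability at least $1/2$,
$$w^*(S)\le80C\epsilon\Lambda\nu\le\tfrac23c\nu\le(c-1)\nu.$$
Some outcome has both properties, contradicting Lemma 4.1(a). □

### 4.3 The Algorithm for Max-Cut

---
**Algorithm 2** Max-Cut and Unique Games over a Group

**Input:** The instance and $\delta$.

**Step 1:** Solve the semidefinite program, obtaining value $\lambda$.

**Step 2:** Among the ball labelings of price at most $(2+\delta/2)\lambda$, choose one that labels the most vertices.

**Step 3:** Label the remaining vertices uniformly at random (or arbitrarily, in the deterministic variant).

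---

THEOREM 4.5. *If $\epsilon\le\gamma$ and (1) holds, Algorithm 2 has expected error less than $\epsilon$. Its deterministic variant has error less than $2\epsilon$.*

PROOF. There are polynomially many ball labelings, so the algorithm is efficient. Let $o$ be the center given by Lemma 4.4. By Lemma 4.2, some $\theta\in[\rho,1/2)$ has
$$\kappa(z_{o,\theta})\le\frac{\lambda}{1/2-\rho}\le(2+\delta/2)\lambda .$$
So the labeling chosen in Step 2 labels at least $2\epsilon n$ vertices. Its price is at most $(2+\delta/2)(1+\delta/5)\nu\le(2+\delta)\nu\le(c-1)\nu$. Lemma 4.1(b) completes the proof. □

PROOF OF COROLLARY 4.6. The maximum cut has weight $(1-\eta)W$. So the hypothesis is $(c,\epsilon)$-stability of the uncut weight, with $c=1+\alpha(1-\eta)/\eta$. Since $\eta\le\alpha/4\le1/4$, we have $c\ge4$ and
$$c\sqrt\eta\ge\frac{3\alpha}{4\sqrt\eta}\ge\sqrt\alpha .$$
Thus (1) holds, as does $\epsilon\le\gamma$. Apply Theorem 4.5 with $\delta=1$. □

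## 5. CONCLUSIONS AND OPEN QUESTIONS

### 5.1 Discussion

Approximation stability at a small constant factor remains useful without a metric, even for objectives that resist all constant-factor approximation. Our algorithms only need to find pieces that extend to near-optimal solutions, and never compute the extensions. For ranking, a piece costs about $\nu$ and its extension costs at most $\nu$ more. Theorem A.1 shows that the resulting factor $2$ is intrinsic.

### 5.2 Open questions

The main question is whether the polylogarithmic factor in Theorem 3.8, or condition (1), can be removed. For ranking, the case $c=2$ is open. For max-cut, the threshold lies between $c_0$ and $3$, and we do not know its value. The questions of Balcan et al. [2013] on sparsest cut and evolutionary trees are not addressed here.

## A. ADDITIONAL PROOFS

THEOREM A.1. *Fix $1\le c<2$ and $0<\beta<1$. Assuming UGC and $\mathrm P\ne\mathrm{NP}$, no polynomial-time algorithm finds a ranking within distance $1/5$ of the target on all $(c,n^{-\beta})$-stable instances.*

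PROOF. Choose $\zeta>0$ with $c(1+\zeta)<2-\zeta$. For a digraph $F$, let $f(F)$ be the least fraction of vertices whose deletion makes it acyclic. By Svensson [2013, Theorem 1.1], UGC gives a polynomial-time map from formulas to digraphs with $f\le\zeta$ for satisfiable formulas and $f\ge1-\zeta$ for unsatisfiable ones.

*The construction.* Let $F_0,F_1$ be the images of two formulas $\phi_0,\phi_1$. Call an arc of weight $3$ *heavy*. Start with two directed paths $P_0,P_1$ of heavy arcs, each on $N$ vertices. For each $i\in\{0,1\}$, add a gadget consisting of:

- for each vertex $v$ of $F_i$, two vertices $v^-,v^+$ and a *light* arc $(v^-,v^+)$ of weight $1/|V(F_i)|$;
- for each arc $(u,v)$ of $F_i$, a heavy arc $(u^+,v^-)$;
- for each vertex $v$ of $F_i$, heavy arcs from the last vertex of $P_i$ to $v^-$, and from $v^+$ to the first vertex of $P_{1-i}$.

*The costs.* A ranking with a backward heavy arc costs at least $3$. Consider any other ranking. Unless all of $P_i$ precedes all of $P_{1-i}$, every light arc of gadget $i$ is backward. In any case, the backward light arcs of gadget $i$ correspond to vertices meeting every cycle of $F_i$. So a ranking that interleaves the paths costs $2$, and one that puts $P_i$ first costs at least $1+f(F_i)$.

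The last bound is attained. List the vertices $v^+$ of gadget $1-i$, then $P_i$, then gadget $i$, then $P_{1-i}$, and finally the vertices $v^-$ of gadget $1-i$. Within gadget $i$, use a topological order after removing the light arcs of an optimal deletion set.

*Stability.* Suppose $\phi_i$ is satisfiable and $\phi_{1-i}$ is not. Then $c\nu\le c(1+\zeta)<2-\zeta$. So every $c$-approximate ranking orders the path vertices as $P_i$ followed by $P_{1-i}$. If the gadgets have $g$ vertices in all, two such rankings are at distance at most $2g/(n-1)$. Choose $N$ polynomial in $g$ so that this is less than $n^{-\beta}$ and $n\le2.1N$. The instance is then $(c,n^{-\beta})$-stable, with an optimal ranking as its target.

A ranking within distance $1/5$ of the target misorders at most $n^2/10<N^2/2$ pairs. A majority vote over the pairs in $P_0\times P_1$ therefore reveals $i$.

*Deciding satisfiability.* A recovery algorithm thus lets us select one of two formulas in polynomial time, correctly whenever exactly one is satisfiable. On other inputs we stop it at its time bound and select arbitrarily if necessary. Given a formula, set its first variable both ways, keep the selected formula, and repeat. If the original formula is satisfiable, so is every formula kept. Evaluating the final assignment decides satisfiability. □

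THEOREM A.2. *There is a constant $c_0>1$ such that, for every fixed rational $0<\epsilon\le1/20$, it is NP-hard to find a cut within distance $1/5$ of the target on $(c_0,\epsilon)$-stable instances of max-cut with $\eta=\Theta(\epsilon)$.*

PROOF. There is a rational $0<\beta\le1$ for which the following is NP-hard (see Chlebík and Chlebíková [2006]). Given a cubic graph $F$ on $N$ vertices and a number $K\ge N/2$, decide whether its minimum vertex cover size $\mathrm{vc}(F)$ is at most $K$ or at least $K+\beta N$. Put $c_0=1+\beta/4$.

*The construction.* A *link* of weight $\omega$ is a path of two edges of weight $\omega$ through a new vertex. With that vertex placed optimally, a link costs $0$ if its ends are on the same side and $\omega$ otherwise. Start with the vertices of $F$ and two new vertices $s,t$, and add:

- a triangle of unit edges on $\{s,u,v\}$ for every edge $uv$ of $F$, summing the weights of parallel edges;
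- unit links from every vertex of $F$ to both $s$ and $t$;
- a link of weight $2K+\beta N-N$ between $s$ and $t$;
- $m=\lceil4N/\epsilon\rceil$ leaves at each of $s$ and $t$, attached by edges of weight $8N/(\epsilon m)$.

*The costs.* A triangle costs $3$ if it lies on one side, and $1$ otherwise. Suppose $s$ and $t$ are together, and let $U$ be the set of vertices of $F$ on the other side. The least cost for this $U$ is $3N/2+2|U|$, plus $2$ for each edge of $F$ that $U$ fails to cover. The minimum over $U$ is $3N/2+2\,\mathrm{vc}(F)$.

If $s$ and $t$ are apart, the unit links cost $N$ in total, and the minimum is $3N/2+2K+\beta N$.

Hence $3N/2\le\nu\le7N/2$, and the two minima differ by at least $\beta N>(c_0-1)\nu$. So all $c_0$-approximate cuts agree on whether $s$ and $t$ are together, and this answers the vertex cover question.

*Stability.* A $c_0$-approximate cut costs less than $8N$, so it leaves fewer than $\epsilon m$ leaf edges uncut. Apart from the leaves and $s,t$, there are $3N+1\le\epsilon m$ vertices. The cut therefore differs from an optimal one on fewer than $2\epsilon m\le\epsilon n$ vertices. So the instance is $(c_0,\epsilon)$-stable with an optimal cut as its target. Also $W=\Theta(N/\epsilon)$, which gives $\eta=\Theta(\epsilon)$.

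Finally, $n\le2.1m$, so a cut within distance $1/5$ of the target misplaces fewer than $m/2$ vertices. Majority votes among the leaves of $s$ and among the leaves of $t$ then show whether $s$ and $t$ are together in the target. □
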